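# A Short Proof of Serfling's Inequality for Kernel Embeddings and Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel embedding of a large dataset is often approximated by that of a subsample drawn without replacement. Schneider (2016) controlled the resulting error with a maximal inequality of Serfling type in 2-smooth Banach spaces. His proof estimates the increments of a martingale and then invokes Pinelis' concentration theorem. We give a self-contained proof that needs neither step. The centered sample sum is a conditional average of a sum with independent random signs, and each sign is removed by an elementary convexity inequality. The only external tool is Jensen's inequality for finite averages. The argument also improves the finite population factor for every proper subsample, by more than a factor of two when half of the data is drawn.

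## 1 INTRODUCTION

Kernel embeddings represent probability distributions as points of a Hilbert space (Smola et al., 2007). The embedding of a dataset is an average of vectors, so the accuracy of subsampling is a question about the concentration of vector sums drawn without replacement. Schneider (2016) answered it in all 2-smooth Banach spaces. His inequality has since been used outside kernel methods, for instance to analyze stochastic gradient descent with shuffling (Ahn et al., 2020; Yun et al., 2022).

We prove this inequality from the definitions, which we recall first.

### 1.1 Empirical Kernel Embeddings

Let $\mathcal H$ be a reproducing kernel Hilbert space on a set $\mathcal X$, with feature map $\phi\colon\mathcal X\to\mathcal H$. A dataset $(x_1,\dots,x_N)$ and a subsample $(X_1,\dots,X_n)$ have the embeddings

$$\mu[\mathbb P_N]=\frac1N\sum_{i=1}^N\phi(x_i),\qquad \mu[\mathbb P_n]=\frac1n\sum_{i=1}^n\phi(X_i).$$

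The cost of the second does not grow with $N$, and we want to know how far it lies from the first.

### 1.2 Subsampling in Smooth Spaces

**Definition 1 (Sampling without Replacement).** *Given a population $(z_1,\dots,z_N)$, let $(I_1,\dots,I_N)$ be a uniformly random permutation of $\{1,\dots,N\}$ and put $Z_i=z_{I_i}$. We call $(Z_1,\dots,Z_n)$ a sample without replacement.*

**Definition 2 (Smoothness).** *A Banach space $(\mathcal B,\|\cdot\|)$ is $(2,D)$-smooth, where $D>0$, if*

$$\|x+y\|^2+\|x-y\|^2\le 2\|x\|^2+2D^2\|y\|^2\qquad(x,y\in\mathcal B).\tag{1}$$

### 1.3 Contributions and Outline

Our contribution is a short proof of the following theorem.

**Theorem 1.** *Let $z_1,\dots,z_N$ belong to a $(2,D)$-smooth Banach space and satisfy $\|z_i\|\le d$ for some $d>0$. Let $\bar\mu=\frac1N\sum_{i=1}^N z_i$, and let $(Z_1,\dots,Z_n)$ be a sample without replacement, $1\le n<N$. For $\epsilon>0$ put*

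$$\Lambda_n=\Pr\left(\max_{1\le k\le n}\Big\|\frac{N-n}{N-k}\sum_{i=1}^k(Z_i-\bar\mu)\Big\|\ge n\epsilon\right).$$

*Then, with $\rho=\max(n,N-n)/N$,*

$$\Lambda_n\le 2\exp\left(-\frac{n\epsilon^2}{8D^2d^2\rho\left(1-\frac nN\right)}\right)\le 2\exp\left(-\frac{n\epsilon^2}{8D^2d^2\left(1-\frac{n-1}N\right)}\right).\tag{2}$$

The outer inequality is Theorem 1 of Schneider (2016). His statement also allows $n=N$, which is trivial: the terms with $k<N$ have coefficient zero, and the sum in the term $k=N$ vanishes, so $\Lambda_N=0$.

For kernel embeddings we obtain a correspondingly sharper form of Schneider's Theorem 2.

**Theorem 2.** *Suppose that $\|\phi(x_i)\|\le d$ for all $i$, where $d>0$, and that $(X_1,\dots,X_n)$ is sampled without replacement from $(x_1,\dots,x_N)$, $1\le n<N$. With $\rho$ as above, for every $\epsilon>0$,*

$$\Pr\big(\|\mu[\mathbb P_n]-\mu[\mathbb P_N]\|\ge\epsilon\big)\le2\exp\left(-\frac{n\epsilon^2}{8d^2\rho\left(1-\frac nN\right)}\right).$$

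The paper proceeds as follows.

- Section 2 reviews earlier proofs and credits the ideas we use.
- Section 3 contains the whole proof of Theorem 1.
- Section 4 deduces Theorem 2.
- Section 5 compares our argument and bound with the original ones.

## 2 SERFLING'S INEQUALITY AND EARLIER PROOFS

For real populations, Serfling (1974) improved the bound of Hoeffding (1963) by the finite population factor $1-(n-1)/N$. He used the martingale $(N-k)^{-1}\sum_{i\le k}(Z_i-\bar\mu)$ and an estimate for $\sum_{k\le n}(N-k)^{-2}$. Bardenet and Maillard (2015) refined the factor for large samples with a reverse martingale.

Schneider (2016) bounds the increments of Serfling's martingale in norm, sums their squares with Serfling's estimate, and applies Theorem 3.5 of Pinelis (1994). That theorem carries all of the Banach space geometry. To prove it, Pinelis smooths the squared norm by Gaussian convolution, establishes a second-order differential inequality for the hyperbolic cosine of the smoothed norm, and derives a supermartingale from it. This is the simplest earlier route to Schneider's full statement that we know. The extension by Yun et al. (2022, Appendix D.6) follows the same pattern.

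Several related arguments stop short of that statement. Luo (2019) simplifies Pinelis' calculation for conditionally symmetric martingales in Hilbert space. Juškevičius and Šileikis (2026) recover Pinelis' tail bound in Euclidean spaces by comparison with real sums of random signs. Both use the inner product. Naor (2012) treats smooth Banach spaces through inequalities for powers of the norm, but does not recover Pinelis' constants. Shekhar and Ramdas (2026) condition a Bernoulli sample on its size, which gives a bound for a fixed sample size at the cost of a prefactor of order $\sqrt{n(1-n/N)}$.

Our proof borrows three ideas.

- **The test function.** The use of $\cosh\|\cdot\|$ comes from Pinelis (1994), and Lemma 1 below can also be deduced from his differential inequality (3.3). We prove it directly from (1). The convexity in the squared norm on which we rely appears, in the Euclidean case, in the proof of Lemma 6 of Juškevičius and Šileikis (2026).
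- **Pairing.** Averaging over pairings goes back to the treatment of two-sample statistics by Hoeffding (1963). Swaps within pairs were used to symmetrize permutation statistics by Dümbgen (1998). Kim et al. (2022, Section 6) combine the two for permuted U-statistics, and theirs is the closest precedent for Lemma 2.
- **The maximum.** The process in $\Lambda_n$ is a multiple of Serfling's martingale, and we bound its maximum by Doob's first-crossing argument.

What we add is the derivative-free proof of Lemma 1 and the observation that pairing alone produces a finite population factor smaller than Serfling's.

## 3 THE BANACH SPACE INEQUALITY BY PAIRING

Every expectation below is a finite average. We use that $x\mapsto\cosh\|x\|$ is convex, and that $\frac12e^t\le\cosh t\le e^{t^2/2}$ for real $t$.

### 3.1 A Two-Point Inequality

The first lemma gives the cost of one random sign.

**Lemma 1.** *For all $x,y$ in a $(2,D)$-smooth Banach space,*

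$$\frac{\cosh\|x+y\|+\cosh\|x-y\|}{2}\le\cosh\|x\|\,\cosh(D\|y\|).$$

*Proof.* Put $p=\|x\|$ and $q=D\|y\|$. Applying (1) to the pair $(0,y)$ shows that $\|y\|\le q$. Let

$$a=\|x+y\|^2,\quad b=\|x-y\|^2,\quad u=(p+q)^2,\quad \ell=(p-q)^2.$$

The triangle inequality gives $a,b\le u$, and (1) says that $a+b\le u+\ell$.

The function $g(t)=\cosh\sqrt t=\sum_{r\ge0}t^r/(2r)!$ is increasing and convex on $[0,\infty)$. Since $g(u)+g(\ell)=2\cosh p\cosh q$, we must show that

$$g(a)+g(b)\le g(u)+g(\ell).$$

If $a\le\ell$, this follows from monotonicity. Otherwise $a=\theta u+(1-\theta)\ell$ for some $\theta\in[0,1]$, and then $b\le(1-\theta)u+\theta\ell$. Hence $g(a)\le\theta g(u)+(1-\theta)g(\ell)$ and $g(b)\le(1-\theta)g(u)+\theta g(\ell)$. Adding these proves the claim. □

### 3.2 From Pairs to the Maximal Inequality

In the setting of Theorem 1, write

$$Y_i=Z_i-\bar\mu,\qquad S_k=Y_1+\dots+Y_k,\qquad m=\min(n,N-n).$$

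Then $m\rho=n(N-n)/N$. Since $S_N=0$, the terms $Y_{k+1},\dots,Y_N$ sum to $-S_k$.

**Lemma 2.** *Let $v=4D^2d^2m\rho^2$. For every $\lambda>0$,*

$$\mathbb E\cosh\|\lambda S_n\|\le e^{\lambda^2v/2}.$$

*Proof.* Pair $m$ sampled elements with $m$ unsampled ones by setting

$$T=\rho\sum_{j=1}^m(Y_j-Y_{n+j}).$$

The unordered set $A=\{I_1,\dots,I_n\}$ determines $S_n$. Given $A$, for each $j\le m$ the index $I_j$ is uniform on $A$ and $I_{n+j}$ is uniform on its complement. Therefore

$$\mathbb E[T\mid A]=m\rho\left(\frac{S_n}{n}+\frac{S_n}{N-n}\right)=S_n,\tag{3}$$

and Jensen's inequality gives $\mathbb E\cosh\|\lambda S_n\|\le\mathbb E\cosh\|\lambda T\|$.

Exchanging $I_j$ and $I_{n+j}$ preserves the law of the permutation. It changes the sign of the $j$th term of $T$ and leaves the others alone. Thus $T$ has the same law as

$$\rho\sum_{j=1}^m\sigma_j(Y_j-Y_{n+j}),$$

where the $\sigma_j$ are uniform signs, independent of each other and of the permutation. Fix the permutation and average over the signs one at a time using Lemma 1. As $\|Y_j-Y_{n+j}\|=\|Z_j-Z_{n+j}\|\le2d$, we obtain

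$$\mathbb E\cosh\|\lambda T\|\le\big(\cosh(2\lambda\rho Dd)\big)^m\le e^{\lambda^2v/2}.\qquad\square$$

*Proof of Theorem 1.* Let $1\le k\le n$. Given $I_1,\dots,I_k$, each later $Y_i$ has mean $-S_k/(N-k)$. The vector in the definition of $\Lambda_n$ is therefore

$$L_k:=\frac{N-n}{N-k}\,S_k=S_k-\frac{n-k}{N-k}\,S_k=\mathbb E[S_n\mid I_1,\dots,I_k].$$

Let $E_k$ be the event that $k$ is the first index with $\|L_k\|\ge n\epsilon$. It is determined by $I_1,\dots,I_k$, so for $\lambda>0$ Jensen's inequality gives

$$\Pr(E_k)\cosh(\lambda n\epsilon)\le\mathbb E\big[\mathbf 1_{E_k}\cosh\|\lambda L_k\|\big]\le\mathbb E\big[\mathbf 1_{E_k}\cosh\|\lambda S_n\|\big].$$

Summing over the disjoint events $E_1,\dots,E_n$ and using Lemma 2, we get

$$\Lambda_n\le\frac{\mathbb E\cosh\|\lambda S_n\|}{\cosh(\lambda n\epsilon)}\le2\exp\left(\frac{\lambda^2v}2-\lambda n\epsilon\right).$$

The choice $\lambda=n\epsilon/v$ yields $\Lambda_n\le2\exp(-n^2\epsilon^2/(2v))$. Since $v=4D^2d^2\rho\,n(1-n/N)$, this is the first inequality in (2). The second holds because $\rho\le1$ and $1-n/N\le1-(n-1)/N$. □

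## 4 THE INEQUALITY FOR KERNEL EMBEDDINGS

*Proof of Theorem 2.* By the parallelogram law, $\mathcal H$ satisfies (1) with $D=1$. Apply Theorem 1 to $z_i=\phi(x_i)$. The term $k=n$ in the maximum equals $n\|\mu[\mathbb P_n]-\mu[\mathbb P_N]\|$, so the probability in question is at most $\Lambda_n$. □

**Remark 1.** The proofs use the bound $d$ only through $\|z_i-z_j\|\le2d$. Both theorems therefore hold whenever the population has diameter at most $2d$. Completeness and separability of the space are never used.

## 5 COMPARISON

The table sets the original proof, including the result it cites, beside that of Section 3. Both end with the same first-crossing and exponential Markov argument.

| Task | Schneider (2016) with Pinelis (1994) | Section 3 |
|---|---|---|
| Use smoothness | Smooth the norm, differentiate twice, integrate a differential inequality | Convexity of $\cosh\sqrt t$ |
| Handle dependence | Compute and bound martingale increments, build a supermartingale | Identity (3) and swaps within pairs |
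| Obtain the finite population factor | Estimate $\sum_{k\le n}(N-k)^{-2}$ | Already contained in (3) |

These savings are linked. Martingale increments need not be symmetric, and Pinelis exploits their zero mean by differentiating the norm. After pairing, every increment has the form $\pm y$, which is exactly the situation that (1) describes.

The resulting bound is also sharper. For $N=1000$ the two factors in (2) are as follows.

| $n$ | 100 | 250 | 500 | 750 | 900 |
|---|---|---|---|---|---|
| $1-(n-1)/N$ | 0.901 | 0.751 | 0.501 | 0.251 | 0.101 |
| $\rho(1-n/N)$ | 0.81 | 0.5625 | 0.25 | 0.1875 | 0.09 |

We do not claim that the constant 8 is optimal. On the real line, Serfling's inequality has 2 in its place, with the factor $1-(n-1)/N$.

## 6 CONCLUSION

A centered sum sampled without replacement is a conditional average of a sum of paired differences, and these differences carry independent signs. In a 2-smooth space each sign costs one hyperbolic cosine. These two facts prove Schneider's maximal inequality and its consequence for kernel embeddings, with a better finite population factor and without a concentration theorem for vector-valued martingales.
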